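# Simultaneous limit laws for continuous associated-kernel density estimators, up to the boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Esstafa, Kokonendji and Ngô proved that unnormalized and normalized associated-kernel density estimators are asymptotically normal at a fixed target. We pass from one target to all targets of a compact box in $\mathbb R^d$, which may reach the boundary of the support. The density is bounded, and is Hölder continuous and positive on the box. The kernel depends regularly on its target, and its width $b$ decreases polynomially, with $nb^d\to\infty$. Under a volume condition, the distribution function of the maximal standardized deviation from the mean is asymptotically the product of a Gaussian factor and a factor due to the most influential observation. When the variance has constant order on the box, the Gumbel law predicted by normality holds if and only if $nb^d/(\log n)^3\to\infty$. For product beta kernels on the closed cube, and product gamma kernels up to the origin, with bandwidth $h=b^2$, it holds if and only if $nh^d(\log n)^2/(\log\log n)^{d-1}\to\infty$. At this second threshold the limit is a defective Gumbel law. Below it, provided $nh^{d-1}\to\infty$, it is a Fréchet law of index 4. Conditions on the total mass extend the results to the normalized estimator, and undersmoothing allows centering at the density.

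*MSC2020 subject classifications:* Primary 62G07, 62G20; secondary 62G15, 60G70.

*Keywords and phrases:* Asymmetric kernel, boundary, confidence band, maximal deviation, normalizing constant.

## 1. Introduction

An associated kernel changes shape with the point at which a density is estimated, so that it can respect the support. The beta and gamma kernels of Chen [6, 7] are the best known examples. We use the following multivariate form of the notion.

**Definition 1.1.** Let $\mathbb T\subseteq\mathbb R^d$ be a Borel set. A *continuous associated kernel* is a family $(K_{x,h})_{x\in\mathbb T,\,h>0}$ of probability densities on $\mathbb T$ such that a random vector $Z_{x,h}$ with density $K_{x,h}$ tends to $x$ in mean square as $h\to0$.

For i.i.d. observations $X_1,\dots,X_n$ with density $f$ on $\mathbb T$ and a bandwidth $h=h_n$, put
$$\widetilde f_n(x)=\frac1n\sum_{i=1}^nK_{x,h}(X_i),\qquad C_n=\int_{\mathbb T}\widetilde f_n(x)\,dx,\qquad \widehat f_n=\frac{\widetilde f_n}{C_n},\qquad v_h(x)=\int_{\mathbb T}K_{x,h}^2(y)\,dy .$$
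Our starting point is the following result of Esstafa, Kokonendji and Ngô, in which $h^\alpha$ is the width of the kernel.

**Theorem 1.2** ([9, Theorems 3.3 and 3.6]). *Let $d=1$. Under the regularity assumptions of [9], if $nh_n^\alpha\to\infty$ and $\sqrt n\,h_n^\alpha\to0$, then for each fixed $x$ both $\sqrt{nh_n^\alpha}(\widetilde f_n(x)-f(x))$ and $\sqrt{nh_n^\alpha}(\widehat f_n(x)-f(x))$ converge in law to $\mathcal N\big(0,f(x)\lim_n h_n^\alpha v_{h_n}(x)\big)$.*

Pointwise normality is also known for Dirichlet kernels [15], for Wishart kernels with dependent data [1], and for associated-kernel hazard estimators [4]. Such results give no confidence band. They also say nothing about targets that approach the boundary, which is where these kernels are meant to help.

We prove the simultaneous counterpart of Theorem 1.2 in every dimension. The price is uniformity in the assumptions, positivity of $f$ on the targets, and regularity of $x\mapsto K_{x,h}$. The three kernels worked out in [9] qualify, as do the beta and gamma kernels up to the boundary.

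Theorem 3.1 describes the law of the maximal deviation by a Gaussian term and a one-observation term. Theorems 3.2 and 3.3 give necessary and sufficient bandwidth conditions for the Gaussian term alone to be correct. In the interior the obstruction is skewness. At the boundary it is a single observation near a corner, and the threshold has a different form. For the univariate beta kernel it is $nh(\log n)^2\to\infty$, which is weaker than the condition $nh\to\infty$ for the variance at an endpoint to tend to zero.

For classical kernels, the Gumbel limit goes back to Bickel and Rosenblatt [3]. See Rio [17] for several dimensions and Stadtmüller [19] for smoothed histograms. A Gaussian coupling transfers this limit when its error is $o((\log n)^{-1/2})$. This requires $nh^d\gg(\log n)^9$ with [8, Proposition 3.1], and $nh^d\gg(\log n)^{\max(3,d)}$ with the rate of Cattaneo and Yu [5]. Theorem 3.2 gives the exponent 3 for all $d$ and proves it necessary.

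The closest precedent for Theorems 3.1 and 3.3 is the work of Giné, Koltchinskii and Sakhanenko [10]. They found a competition between a Gumbel law and the largest summand for weighted sup norms of classical estimators on the line. There it is caused by the weight and the tails of $f$, whereas here it is caused by the kernel. We know of no earlier boundary threshold of the kind in Theorem 3.3.

Our proof uses no Gaussian coupling. It starts from the likelihood-ratio identity of Siegmund and Yakir [18] and Nardi, Siegmund and Yakir [14]. Exponential tilting of smoothed Poisson fields already appears in Rabinowitz and Siegmund [16].

Section 2 states the assumptions and checks them on examples. Section 3 contains the results, Section 4 derives confidence bands, and Section 5 gives the remaining proofs.

## 2. Assumptions and settings

A *box* is a product of nondegenerate compact intervals. Fix a box $I\subseteq\mathbb T$ and $\alpha>0$, and write $b=h_n^\alpha$. The letters $c,C$ denote positive constants that do not depend on $n$ or on the points considered. All bounds are meant for large $n$. Throughout the paper,
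$$nb^d\to\infty\qquad\text{and}\qquad b\le n^{-c}.\tag{2.1}$$
We assume the following for some $\gamma\in(0,1]$.

**(A₀)** $f$ is bounded, $\inf_If>0$, and $|f(y)-f(x)|\le C|y-x|^\gamma$ for $x\in I$, $y\in\mathbb T$.

**(A₁)** $\mathbb E|Z_{x,h}-x|^2\le Cb^2$ for $x\in I$.

**(A₂)** A Borel map $\Psi_h:\mathbb T\to\mathbb R^d$ sends $I$ homeomorphically onto a box $S$ with sides in $[c/b,C/b]$. For $s=\Psi_h(x)\in S$, write $v(s)=v_h(x)$ and $k_s=K_{x,h}/\sqrt{v(s)}$. The map $s\mapsto k_s(y)$ is continuous for almost every $y$, and:

- **(a)** $k_s(y)\le Cv(s)^{1/2}(1+|\Psi_h(y)-s|)^{-\gamma}$ and $\int\sup_{|s'-s|\le1}k_{s'}(y)\,dy\le Cv(s)^{-1/2}$.
- **(b)** $\|k_s-k_{s'}\|_2\ge c\min(|s-s'|,1)$. For $r\ge2$ and $|s-s'|\le1$, $\|k_s-k_{s'}\|_r\le C_rv(s)^{1/2-1/r}|s-s'|$.
- **(c)** $s\mapsto k_s$ is differentiable in $\mathbb L^2(\mathbb T)$, and its gradient $\dot k_s$ has a modulus of continuity independent of $h$.

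For the normalized estimator we also use a condition from [9].

**(A₃)** $\int_{\mathbb T}K_{x,h}(y)\,dx\le C$ for $y\in\mathbb T$.

**Remark 2.1.** The map $\Psi_h$ is a coordinate in which the kernel has unit width. Since $\int k_s=v(s)^{-1/2}$, part (a) gives $v(s')\asymp v(s)$ for $|s-s'|\le C$. By (A₁), half the mass of $K_{x,h}$ lies in a ball of radius $Cb$, so the Cauchy–Schwarz inequality gives $v\ge cb^{-d}$. By (b), the eigenvalues of $\Lambda_s=\int\dot k_s\dot k_s^\top\,dy$ lie in $[c,C]$. Hence
$$\mathcal V_n:=\int_S\sqrt{\det\Lambda_s}\,ds\asymp b^{-d}.$$
This volume does not depend on $f$.

Assumptions (A₁)–(A₃) pass to products of kernels with the same $\alpha$, and the volumes multiply. For the lower bound in (b), note that the inner products $\langle k_s,k_{s'}\rangle$ lie in $[0,1]$ and multiply.

**Example 2.2.** The following kernels satisfy (A₁)–(A₃). In each case (A₁) follows from the first two moments.

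*1. Classical kernels, including the Gumbel kernel* ($\alpha=1$, $\mathbb T=\mathbb R^d$). Let $K_{x,h}=h^{-d}K((\cdot-x)/h)$, where $K$ is a Lipschitz density with finite second moment, $\nabla K\in\mathbb L^2$ and $K(z)\le C(1+|z|)^{-d-1}$. Take $\Psi_h(y)=y/h$. Part (a) and the upper bound in (b) are immediate, and $C_n=1$.

Up to an isometry of $\mathbb L^2$, $k_s=\Phi(\cdot-s)$ with $\Phi=K/\|K\|_2\in H^1$, which gives (c). The function $\|\Phi(\cdot-s)-\Phi\|_2^2$ is positive for $s\ne0$, tends to 2 at infinity, and is equivalent at 0 to a positive definite quadratic form. This gives the lower bound in (b).

*2. Lognormal and Weibull kernels* ($\alpha=1$, $\mathbb T=(0,\infty)$). Take $\Psi_h(y)=h^{-1}\log y$ and $z=\Psi_h(y)-s$. The kernels of [9] are $K_{x,h}(y)=(xh)^{-1}F_h(z)$, with
$$F_h(z)=(2\pi)^{-1/2}e^{-(h^2+z^2)/2}\qquad\text{and}\qquad F_h(z)=e^{(1-h)z-e^z}$$
respectively. Hence $k_s(y)=(yh)^{-1/2}\Phi_h(z)$, where $\Phi_h$ is $e^{hz/2}F_h(z)$ scaled to unit $\mathbb L^2$ norm.

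The function $F_h$ and its first two derivatives are $O(e^{-|z|/2})$, and $dy=xhe^{hz}dz$. This gives (a), (c) and the upper bound in (b). The lower bound follows as in item 1, because $\Phi_h\to\Phi_0$ in $H^1$. In both cases $\Lambda_s\to\|\Phi_0'\|_2^2=1/2$. The integral in (A₃) equals $e^{-h^2/2}$ and $\Gamma(1-h)$ respectively.

*3. Gamma and beta kernels* ($\alpha=1/2$). Put $p=x/h$ and $p'=(1-x)/h$.

- The gamma kernel is proportional to $y^pe^{-y/h}$. Here $\mathbb T=[0,\infty)$, $I=[0,L]$ and $\bar p:=p$.
- The beta kernel is proportional to $y^p(1-y)^{p'}$. Here $\mathbb T=I=[0,1]$ and $\bar p:=\min(p,p')$.

The densities $K_{x,h}^2/v_h(x)$ form an exponential family with parameter $2p$ and statistic $\log y$, respectively $\log(y/(1-y))$. For $j\ge2$, the $j$th cumulant of this statistic is $(\log\Gamma)^{(j)}(2p+1)$, plus $(-1)^j(\log\Gamma)^{(j)}(2p'+1)$ in the beta case. Its variance is therefore $\sigma^2(p)\asymp(1+\bar p)^{-1}$. Its standardized version $J$ has moments of each order bounded uniformly in $x$ and $h$.

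Take $\Psi_h(y)=\int_0^{y/h}\sigma(p)\,dp$. Differentiation gives
$$\dot k_s=Jk_s,\qquad \ddot k_s=\Big(J^2-2-J\int J^3k_s^2\Big)k_s .$$
So $\Lambda_s=1$ and $\|\ddot k_s\|_2\le C$. This proves (c), and the lower bound in (b) for small $|s-s'|$. That bound extends to all pairs, because convexity of the cumulant function makes $\langle k_s,k_{s'}\rangle$ decrease as $s'$ moves away from $s$.

Stirling's formula gives
$$K_{x,h}(x)\asymp v_h(x)\asymp\frac1{h\sqrt{1+\bar p}},\qquad \frac{K_{x,h}^2(x)}{v_h(x)}\sim\frac1{h\sqrt{\pi\bar p}}\quad\text{if }\bar p\to\infty,\ h\bar p\to0.\tag{2.2}$$
In particular $\Psi_h'\asymp v_h$. Since $\sqrt{1+\bar p}$ is Lipschitz in $s$, we also have $v_h(x)/v_h(y)\le C(1+|\Psi_h(x)-\Psi_h(y)|)$.

Apply $p\log(p/q)-p+q\ge(\sqrt p-\sqrt q)^2$ with $q=y/h$. In the beta case apply it also to $p'$ and $(1-y)/h$. This yields
$$K_{x,h}(y)\le K_{x,h}(x)\exp\{-c|\Psi_h(y)-\Psi_h(x)|^2\},\qquad x,y\in\mathbb T.\tag{2.3}$$
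Part (a) and (A₃) follow by integrating in the coordinate $\Psi_h$. Finally, $\int|\dot k_s|^r\le C_rv(s)^{r/2-1}\int|J|^rk_s^2$ gives the upper bound in (b). The volumes are $\mathcal V_n\sim\sqrt{2L/h}$ and $\mathcal V_n\sim\pi/\sqrt{2h}$ respectively.

## 3. Main results

### 3.1. Non-normalized associated-kernel estimator

Let
$$T_n(x)=\sqrt{\frac n{f(x)v_h(x)}}\,\big(\widetilde f_n(x)-\mathbb E\widetilde f_n(x)\big),\qquad M_n=\sup_{x\in I}|T_n(x)|.$$
Two functions govern $M_n$:
$$G_n(t)=\frac{2\mathcal V_n\,t^{d-1}e^{-t^2/2}}{(2\pi)^{(d+1)/2}},\qquad H_n(t)=n\,\mathbb P(U_n(X_1)>t),\quad\text{where }U_n(y)=\sup_{x\in I}\frac{K_{x,h}(y)}{\sqrt{nf(x)v_h(x)}}.$$
The first is the usual approximation to the mean number of excursions of a Gaussian field beyond $\pm t$. The second is the mean number of observations that exceed the level $t$ on their own.

Let $u_n$ be the largest root of $G_n(u)=1$. Then $u_n^2\sim2d\log(1/b)\asymp\log n$ and $G_n(u_n+z/u_n)\to e^{-z}$. The simultaneous form of asymptotic normality is the statement
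$$\mathbb P(M_n\le u_n+z/u_n)\longrightarrow\exp(-e^{-z})\qquad\text{for all }z\in\mathbb R.\tag{3.1}$$

Put $\beta(s)=\sqrt{v(s)/n}$, so that $\beta(s)^{-2}$ is the effective sample size at $s$. The next theorem allows this size to tend to zero on part of $S$.

**Theorem 3.1.** *Assume (2.1) and (A₀)–(A₂). Let $t_n\ge u_n-C/u_n$. Suppose that, for some $m\ge2$ and some positive $\delta_n=o(u_n^{-3})$,*
$$\operatorname{Leb}\{s\in S:\beta(s)>\delta\}\le C\delta^2(t_n/\delta)^m\qquad\text{for }\delta_n\le\delta\le t_n.\tag{3.2}$$
*Then, for every $\eta\in(0,1)$,*
$$e^{-G_n(t_n)-H_n((1-\eta)t_n)}-o(1)\le\mathbb P(M_n\le t_n)\le e^{-G_n(t_n)-H_n((1+\eta)t_n)}+o(1).$$

The following result covers items 1 and 2 of Example 2.2, item 3 on boxes away from the boundary, and their products.

**Theorem 3.2.** *Assume (2.1), (A₀)–(A₂) and $\sup_Iv_h\le Cb^{-d}$. Then (3.1) holds if and only if $nb^d/(\log n)^3\to\infty$. If $nb^d/(\log n)^3\to0$, the probability in (3.1) tends to 0 for every $z$.*

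Now consider the product of $d$ beta kernels on $I=[0,1]^d$, with corner set $\mathcal C=\{0,1\}^d$, or the product of $d$ gamma kernels on $I=[0,L]^d$, with $\mathcal C=\{0\}$. Put
$$\mu_n=nh_n^d,\qquad \omega_n=\frac{nh_n^d(\log n)^2}{(\log\log n)^{d-1}},\qquad \Theta=\frac1{\pi^d(d-1)!}\sum_{x\in\mathcal C}\frac1{f(x)}.$$

**Theorem 3.3.** *For these kernels, assume (2.1) with $b=\sqrt{h_n}$, and (A₀).*

*(i) If $\omega_n\to\omega\in[0,\infty]$, then for every $z$,*
$$\mathbb P(M_n\le u_n+z/u_n)\longrightarrow\exp\big(-e^{-z}-2^{d-1}\Theta/\omega\big).$$
*In particular, (3.1) holds if and only if $\omega_n\to\infty$.*

*(ii) If $\omega_n\to0$ and $nh_n^{d-1}\to\infty$, then for every $z>0$,*
$$\mathbb P\bigg(M_n\le z\Big\{\frac{\Theta\,(\log(1/\mu_n))^{d-1}}{\mu_n}\Big\}^{1/4}\bigg)\longrightarrow\exp(-z^{-4}).$$
*For $d\le2$, the condition $nh_n^{d-1}\to\infty$ follows from (2.1).*

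**Remark 3.4.** For $d=1$ and $\alpha=1/2$, the range of Theorem 1.2 is $n^{-2}\ll h\ll n^{-1}$. All three regimes of Theorem 3.3 occur inside it, with the transition at $h\asymp n^{-1}(\log n)^{-2}$. Pointwise normality does not distinguish them.

The three theorems are proved in Section 5. Their conclusions are unaffected if $M_n$ is replaced by
$$M_n\big(1+o_{\mathbb P}(u_n^{-2})\big)+o_{\mathbb P}(1/u_n).\tag{3.3}$$
Indeed, the corresponding change of $t_n$ preserves (3.2), alters $G_n(t_n)$ and $z$ by $o(1)$, and is absorbed by $\eta$ in $H_n$.

### 3.2. Normalized associated-kernel estimator

**Theorem 3.5.** *Theorems 3.1–3.3 remain true when $\widetilde f_n-\mathbb E\widetilde f_n$ is replaced, in the definition of $T_n$, by:*

1. *$\widehat f_n-\mathbb E\widetilde f_n/\mathbb EC_n$, if (A₃) holds and $(\mathbb EC_n-1)\log n\to0$;*
2. *$\widetilde f_n-f$, if $\sqrt{nb^d\log n}\,\sup_I|\mathbb E\widetilde f_n-f|\to0$;*
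3. *$\widehat f_n-f$, if the conditions in 1 and 2 hold and $\sqrt{nb^d\log n}\,(\mathbb EC_n-1)\to0$.*

*Proof.* By (A₃), $C_n$ is an average of bounded i.i.d. variables. So $C_n-\mathbb EC_n=O_{\mathbb P}(n^{-1/2})$ and $C_n=1+o_{\mathbb P}(u_n^{-2})$. We have
$$\widehat f_n-\frac{\mathbb E\widetilde f_n}{\mathbb EC_n}=\frac{\widetilde f_n-\mathbb E\widetilde f_n}{C_n}+\mathbb E\widetilde f_n\,\frac{\mathbb EC_n-C_n}{C_n\,\mathbb EC_n}.$$
Since $\mathbb E\widetilde f_n\le C$ and $\sqrt{n/(fv_h)}\le C\sqrt{nb^d}$ on $I$, the last term contributes $O_{\mathbb P}(b^{d/2})$ after standardization. In cases 2 and 3, the change of centering contributes $o(1/u_n)$. Each new maximum is therefore of the form (3.3). ∎

At a fixed $x\in I$ with $v_h(x)/n\to0$, the summands of $T_n(x)$ are uniformly $o(1)$ and its variance tends to 1. So $T_n(x)$ is asymptotically $\mathcal N(0,1)$, and by the proof above so are its three variants. This recovers the conclusion of Theorem 1.2 under the present assumptions.

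## 4. An illustrative application

Let $d=1$, assume (2.1) and (A₀), and let $f$ have a bounded Lipschitz derivative. The bias is at most $C(|\mathbb EZ_{x,h}-x|+\mathbb E|Z_{x,h}-x|^2)$. It is thus $O(b)$ for the Gumbel and Weibull kernels, and $O(b^2)$ for the lognormal, gamma and beta kernels.

The same bounds hold for $\mathbb EC_n-1$. For the Gumbel, Weibull and lognormal kernels this is in Example 2.2. For the beta kernel, integrate the bias. For the gamma kernel, use Ramanujan's formula [11, Chapter XI]
$$\int_0^\infty\frac{q^p\,dp}{\Gamma(p+1)}=e^q-\int_0^\infty\frac{e^{-qt}\,dt}{t(\pi^2+\log^2t)},$$
which gives $0\le1-\int K_{x,h}(y)\,dx\le e^{-y/h}$.

Given $\varepsilon\in(0,1)$, define $t>0$ by $\mathcal V_ne^{-t^2/2}=-\pi\log(1-\varepsilon)$, and let $r(x)=t\sqrt{v_h(x)/(4n)}$. Solving a quadratic inequality in $\sqrt{f(x)}$ turns Theorem 3.5 into the band
$$\Big(\sqrt{\widehat f_n+r^2}-r\Big)^2\le f\le\Big(\sqrt{\widehat f_n+r^2}+r\Big)^2\quad\text{on }I.$$
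Under the undersmoothing condition in the table, its coverage tends to $1-\varepsilon$ for all $\varepsilon$ if and only if the condition in the last column holds.

| Kernel | $I$ | $\mathcal V_n\sim$ | Undersmoothing | Exact condition |
|---|---|---|---|---|
| Gumbel | $[x_0,x_1]$ | $(x_1-x_0)/(h\sqrt2)$ | $nh^3\log n\to0$ | $nh/(\log n)^3\to\infty$ |
| Weibull | $[x_0,x_1]$, $x_0>0$ | $\log(x_1/x_0)/(h\sqrt2)$ | $nh^3\log n\to0$ | $nh/(\log n)^3\to\infty$ |
| Lognormal | $[x_0,x_1]$, $x_0>0$ | $\log(x_1/x_0)/(h\sqrt2)$ | $nh^5\log n\to0$ | $nh/(\log n)^3\to\infty$ |
| Gamma | $[0,L]$ | $\sqrt{2L/h}$ | $nh^{5/2}\log n\to0$ | $nh(\log n)^2\to\infty$ |
| Beta | $[0,1]$ | $\pi/\sqrt{2h}$ | $nh^{5/2}\log n\to0$ | $nh(\log n)^2\to\infty$ |

Each undersmoothing condition is weaker than the condition $nb^2\to0$ of Theorem 1.2.

## 5. Proofs of Theorems 3.1, 3.2 and 3.3

### 5.1. Tools and reductions

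Write $u=u_n$, $a=u^2/2$ and $\nu(dy)=nf(y)\,dy$. Let $\|\cdot\|$ be the norm of $\mathbb L^2(\nu)$ and $\|\cdot\|_{\nu,r}$ that of $\mathbb L^r(\nu)$.

Let $N$ be Poisson with mean $n$, independent of $(X_i)_{i\ge1}$. Then $\Pi=\sum_{i\le N}\delta_{X_i}$ is a Poisson process with intensity $\nu$. Put
$$\xi_n(\varphi)=\sum_{i\le n}\varphi(X_i)-\int\varphi\,d\nu,\qquad \xi(\varphi)=\int\varphi\,d(\Pi-\nu),\qquad g_s=\frac{k_s}{\|k_s\|}.$$

Besides the inequalities of Bernstein and Bennett, we use four standard facts.

**(T1)** *Rosenthal's inequality.* For even $r$, the $\mathbb L^r$ norms of $\xi_n(\varphi)$ and $\xi(\varphi)$ are at most $C_r(\|\varphi\|+\|\varphi\|_{\nu,r})$. The Poisson version holds for any intensity.

**(T2)** *Kolmogorov's criterion.* Suppose that a continuous process on a box with sides in $[1,4]$ has increments bounded by $A|s-s'|$ in $\mathbb L^r$, where $r>2d$. Then its $1/2$-Hölder seminorm has $\mathbb L^r$ norm at most $C_rA$.

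**(T3)** *The Berry–Esseen bound on convex sets.* Consider the compensated integral of a vector function $\varphi$ against a Poisson process of finite intensity $\nu'$. Suppose that its covariance has eigenvalues in $[c,C]$. Then its probability of any convex set differs from the Gaussian one by at most $C\int|\varphi|^3d\nu'$. This follows from the bound for i.i.d. sums [2], by splitting the process into $j$ i.i.d. parts and letting $j\to\infty$.

**(T4)** *The Hoffmann-Jørgensen inequality* [13, Theorem 6.20]. Independent centered variables $Y_i$ in a separable Banach space satisfy, in the norm of that space and for $r>1$,
$$\mathbb E\Big\|\sum Y_i\Big\|^r\le C_r\Big\{\Big(\mathbb E\Big\|\sum Y_i\Big\|\Big)^r+\sum\mathbb E\|Y_i\|^r\Big\}.$$

**Lemma 5.1.** *The following hold uniformly on $S$.*

1. *$\|k_s\|^2=nf(x)(1+O(b^\gamma))$, $0\le g_s\le C\beta(s)$, and $\int\sup_{|s'-s|\le C}g_{s'}\,d\nu\le C/\beta(s)$.*
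2. *$\|g_s-g_{s'}\|\ge c\min(|s-s'|,1)$. For $r\ge2$ and $|s-s'|\le1$, $\|g_s-g_{s'}\|_{\nu,r}\le C_r\beta(s)^{1-2/r}|s-s'|$. Also $\|\dot g_s\|_{\nu,r}\le C_r\beta(s)^{1-2/r}$.*
3. *$\int g_s\dot g_s\,d\nu=0$ and $\int\dot g_s\dot g_s^\top d\nu=\Lambda_s+o(1)$. Moreover $\|g_{s'}-g_s-(s'-s)\cdot\dot g_s\|=o(|s'-s|)$ as $n\to\infty$ and $|s'-s|\to0$.*

*Proof.* By (A₂)(a), $k_s^2\le CK_{x,h}$. So (A₀) and (A₁) give
$$\int k_s^2\,|f-f(x)|\,dy\le Cb^\gamma.\tag{5.1}$$
Part 1 and the upper bounds in part 2 now follow from (A₂), with Fatou's lemma for $\dot g_s$.

Let $s'=\Psi_h(x')$ be at a small fixed distance from $s$. Then $\int\min(k_s^2,k_{s'}^2)\ge1/2$, so (5.1) gives $|f(x)-f(x')|\le Cb^\gamma$. Hence $\int k_{s'}^2|f-f(x)|\le Cb^\gamma$. By (A₂)(c), $\dot k_s$ is uniformly approximated by difference quotients. Therefore $\int|\dot k_s|^2|f-f(x)|\to0$ uniformly.

It follows that $e_s:=g_s\sqrt{nf}=k_s\sqrt f/\|k_s\sqrt f\|_2$ satisfies $\|e_s-k_s\|_2+\|\dot e_s-\dot k_s\|_2\to0$ uniformly. The remaining claims follow from (A₂)(b), (c) and $\|g_s\|=1$. ∎

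By part 1 and (3.3), we may work with $M_n=\sup_S|\xi_n(g_s)|$. Likewise $U:=\sup_Sg_s$ differs from $U_n$ by a uniform factor $1+o(1)$.

### 5.2. Excursions over one box

Here we work on a part of $S$ where $\beta\le\bar\beta=o(1/u)$. Let
$$\psi_s(\theta)=\int(e^{\theta g_s}-1-\theta g_s)\,d\nu,\qquad \kappa(s)=\int g_s^3\,d\nu,\qquad u_\pm(s)=\inf_{\theta>0}\frac{a+\psi_s(\pm\theta)}\theta .$$
For $|\theta|\le2u$ we have $\psi_s''(\theta)=1+O(\bar\beta u)$ and $\psi_s(\theta)=\theta^2/2+(1+o(1))\kappa(s)\theta^3/6$. Each infimum is thus attained at a unique point, which is $u(1+o(1))$. Evaluating at $\theta=u$ and at that point gives
$$u_\pm(s)=u\pm(1+o(1))\,\kappa(s)u^2/6,\qquad c\beta(s)\le\kappa(s)\le C\beta(s).\tag{5.2}$$
The lower bound on $\kappa$ follows from $1\le\int g_s\,d\nu\int g_s^3\,d\nu$.

Let $\varpi(ds)=\mathcal V_n^{-1}\sqrt{\det\Lambda_s}\,ds$. Call $w=w_n:S\to\mathbb R$ *admissible* if it is bounded and Lipschitz, with constants independent of $n$.

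**Lemma 5.2.** *Fix $q\ge1$, a sequence $\bar\beta=o(1/u)$ and an admissible $w$. For either sign, uniformly over boxes $B\subseteq S$ with sides in $[1,u^q]$ on which $\beta\le\bar\beta$,*
$$\mathbb P\big(\pm\xi(g_s)>u_\pm(s)+w(s)/u\text{ for some }s\in B\big)=\Big(\frac12+o(1)\Big)\int_Be^{-w}\,d\varpi .$$

*Proof.* The argument does not use the sign of $g_s$, so we treat the plus sign.

*Step 1: change of measure.* The minimizer $\theta_s$ solves $\mathcal E_s(\theta):=\theta\psi_s'(\theta)-\psi_s(\theta)=a$. Since $\|g_s\|=1$, we have $\mathcal E_s(\theta)=\theta^2/2+\int\chi(\theta g_s)\,d\nu$, where $\chi(0)=0$ and $\chi'(z)=z(e^z-1)$. So for $\theta\le2u$,
$$|\mathcal E_s(\theta)-\mathcal E_{s'}(\theta)|\le C\bar\beta u^3\|g_s-g_{s'}\|.$$
As $\mathcal E_s'(\theta)\sim\theta$, we get $|\theta_s-\theta_{s'}|=o(u)\|g_s-g_{s'}\|$. The functions $\varphi_s=\theta_sg_s$ are uniformly $o(1)$, and on $B$ they satisfy
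$$\|\varphi_s-\varphi_{s'}-u(g_s-g_{s'})\|=o(u)\|g_s-g_{s'}\|,\qquad\|\varphi_s-\varphi_{s'}\|_{\nu,r}\le C_ru\min(|s-s'|,1).\tag{5.3}$$

Put $\ell_s=\xi(\varphi_s)-\psi_s(\theta_s)$. Then $\ell_s-a=\theta_s(\xi(g_s)-u_+(s))$. Since $\theta_s\sim u$, comparison with $w\pm\varepsilon$ shows that it suffices to treat the event $E=\{\max_B(\ell-w)>a\}$.

Under $d\mathbb P_s=e^{\ell_s}d\mathbb P$, the process $\Pi$ is Poisson with intensity $\nu_s=e^{\varphi_s}\nu$. Fix $s$ and let $\zeta(\varphi)=\int\varphi\,d(\Pi-\nu_s)$, so that $\ell_s=a+\zeta(\varphi_s)$. For $\tau\in u(B-s)$ define
$$\phi_\tau=\varphi_{s+\tau/u}-\varphi_s,\qquad Y(\tau)=\zeta(\phi_\tau),\qquad D(\tau)=\int(e^{\phi_\tau}-1-\phi_\tau)\,d\nu_s .$$
The increment of $\ell-w$ from $s$ to $s+\tau/u$ is
$$F(\tau)=Y(\tau)-D(\tau)-w(s+\tau/u)+w(s).$$
Set
$$F^*=\max F,\qquad Q=\frac{e^{F^*}}{\int e^{F(\tau)}d\tau},\qquad V=\zeta(\varphi_s)-w(s)+F^* .$$
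Then $E=\{V>0\}$ and $\int_Be^{\ell-w}=u^{-d}e^{a+V}/Q$. Multiplying and dividing $\mathbf 1_E$ by $\int_Be^{\ell-w}$ gives the identity of [18, 14]:
$$\mathbb P(E)=u^de^{-a}\int_Be^{-w(s)}\,\mathbb E_s[Qe^{-V};V>0]\,ds.\tag{5.4}$$

*Step 2: pathwise bounds.* Let $\rho(\tau)=\min(|\tau|,u)$. We have $D(\tau)=(\frac12+o(1))\|\phi_\tau\|^2$. By (5.3) and Lemma 5.1,
$$D(\tau)\ge c\rho(\tau)^2,\qquad|D(\tau)-D(\tau')|\le C(\rho(\tau)+\rho(\tau'))|\tau-\tau'| .$$
Let $\Xi=\zeta(\dot g_s)$, and consider the following seminorm of $\zeta$:
$$W=|\Xi|+\sup_\tau\frac{|Y(\tau)|}{(1+\rho(\tau))^{3/2}}+\sup_{0<|\tau-\tau'|\le1}\frac{|Y(\tau)-Y(\tau')|}{(1+\rho(\tau))^{1/2}|\tau-\tau'|^{1/2}}.$$

Take $j\in\mathbb Z^d$ such that $j+[-\frac12,\frac12]^d$ meets $u(B-s)$, and restrict $Y$ to $j+[-2,2]^d$. By (T1), (T2) and (5.3), its Hölder seminorm there has $\mathbb L^r$ norm at most $C_r$. Its supremum has $\mathbb L^r$ norm at most $C_r(1+\rho(j))$. There are $O(u^{d(q+1)})$ such $j$. So for all large even $r$,
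$$\mathbb E_sW^r\le C_r+C_r\sum_j(1+\rho(j))^{-r/2}\le C_r'.\tag{5.5}$$

Next, $F(0)=0$ and
$$F\le C+W(1+\rho)^{3/2}-c\rho^2.\tag{5.6}$$
Hence a maximizer $\tau^*$ satisfies $\rho(\tau^*)\le C(1+W)^2$. Within distance 1 of $\tau^*$ we then have $F(\tau)\ge F^*-C(1+W)^2|\tau-\tau^*|^{1/2}$. Integrating over $|\tau-\tau^*|\le(1+W)^{-4}$ bounds $Q$, and altogether
$$0\le F^*\le C(1+W)^4,\qquad Q\le C(1+W)^{4d}.\tag{5.7}$$
The same bounds hold for
$$F_0^*=\tfrac12\Xi^\top\Lambda_s^{-1}\Xi,\qquad Q_0=(2\pi)^{-d/2}\sqrt{\det\Lambda_s}.$$
These are the values of $F^*$ and $Q$ for the function $\tau\cdot\Xi-\frac12\tau^\top\Lambda_s\tau$ on $\mathbb R^d$. Put $V_0=\zeta(\varphi_s)-w(s)+F_0^*$.

*Step 3: error bounds of order $1/u$.* Write $\zeta=\zeta'+\zeta''$, with two independent compensated Poisson processes of intensity $\nu_s/2$. The moment bounds of Step 2 hold for each of them. By (T3), $\zeta''(\varphi_s)$ falls in a given interval of length $l\ge1$ with probability at most $C(l/u+\bar\beta)\le Cl/u$.

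Let $\mathsf N$ be a measurable seminorm. If $\mathsf N(\zeta)\ge\lambda$, then one of the two halves has seminorm at least $\lambda/2$. Conditioning on that half gives, for any interval $\mathcal J$ of length $l\ge1$,
$$\mathbb P_s\big(\mathsf N(\zeta)\ge\lambda,\ \zeta(\varphi_s)\in\mathcal J\big)\le\frac{Cl}u\,\mathbb P\big(\mathsf N(\zeta')\ge\lambda/2\big).$$
Split the range of $V$ into unit intervals and use (5.7). For $A\ge1$ and $\lambda\ge0$ we obtain
$$u\,\mathbb E_s\big[Qe^{-V};V>-1,\ W\le A,\ \mathsf N(\zeta)\ge\lambda\big]\le CA^{4d+4}\,\mathbb P\big(\mathsf N(\zeta')\ge\lambda/2\big).\tag{5.8}$$
Take $\mathsf N=W$, sum over dyadic ranges of $W$, and use (5.5) for $\zeta'$. This gives
$$u\,\mathbb E_s[Qe^{-V};V>-1,\ W>A]\le C/A,\qquad u\,\mathbb E_s[Qe^{-V};V>-1]\le C.\tag{5.9}$$
Both (5.8) and (5.9) also hold for $(Q_0,V_0)$.

*Step 4: the limit.* By (5.9), the points $s$ within $u^{-1/2}$ of $\partial B$ make a negligible contribution to (5.4). For the other points, $u(B-s)$ contains any fixed ball $|\tau|\le A'$ when $n$ is large.

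On that ball, $\|\phi_\tau-\tau\cdot\dot g_s\|\to0$ uniformly, so $D(\tau)-\frac12\tau^\top\Lambda_s\tau\to0$ uniformly. Let $\mathsf N(\zeta)=\sup_{|\tau|\le A'}|Y(\tau)-\tau\cdot\Xi|$. Pointwise $\mathbb L^2$ convergence and the Hölder bound show that $\mathsf N(\zeta')\to0$ in probability.

Fix $A\ge1$ and $\varepsilon\in(0,1)$. On $\{W\le A\}$, (5.6) gives $F\le-c\rho^2$ outside a sufficiently large ball $|\tau|\le A'$. The integral of $e^F$ outside the ball is then at most
$$\int_{|\tau|>A'}e^{-c|\tau|^2}d\tau+Cu^{d(q+1)}e^{-cu^2}.$$
We can therefore choose $A'$ and $\lambda>0$ so that, for large $n$,
$$W\le A\text{ and }\mathsf N(\zeta)<\lambda\quad\Longrightarrow\quad|Q-Q_0|+|V-V_0|\le\varepsilon.\tag{5.10}$$

It remains to evaluate the law of $V_0$. The vector $(\zeta(g_s),\Xi)$ has covariance $\operatorname{diag}(1,\Lambda_s)+o(1)$, and $\int(|g_s|^3+|\dot g_s|^3)\,d\nu_s\le C\bar\beta$. The variable $V_0$ is a convex function of this vector. By (T3), its distribution function is within $C\bar\beta=o(1/u)$ of its Gaussian counterpart.

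Conditioning on the last $d$ coordinates shows that this counterpart has a density bounded by $C/u$, and equal to $(1+o(1))/(u\sqrt{2\pi})$ on bounded sets. So for fixed $z$,
$$u\,\mathbb E_s[e^{-V_0};V_0>z]=u\int_z^\infty e^{-t}\,\mathbb P_s(z<V_0\le t)\,dt\longrightarrow\frac{e^{-z}}{\sqrt{2\pi}}.$$
Use this with $z=\pm\varepsilon$, together with (5.8)–(5.10). Letting $\varepsilon\to0$ and $A\to\infty$ yields
$$u\,\mathbb E_s[Qe^{-V};V>0]=(2\pi)^{-(d+1)/2}\sqrt{\det\Lambda_s}+o(1)$$
uniformly. The lemma follows from (5.4) and $G_n(u)=1$. ∎

### 5.3. Assembling the boxes

Let $R=u^{6/\gamma}$. Divide $S$ into boxes $B_j$, called *blocks*, with sides in $[R^2,2R^2]$. There are at most $n$ of them. Let $B_j^-$ be $B_j$ with a margin of width $R$ removed. The sets $\mathbb T_j=\Psi_h^{-1}(\operatorname{int}B_j)$ are disjoint. In this subsection, $S^\circ$ is any union of blocks and $\bar\beta=\sup_{S^\circ}\beta$.

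**Lemma 5.3.** *If $c/u\le\varepsilon_n\le1$ and $\bar\beta=o(\varepsilon_n)$, then*
$$\mathbb P\Big(\sup_{S^\circ}|\xi_n(g_s)-\xi(g_s)|>\varepsilon_n\Big)+\sum_{B_j\subseteq S^\circ}\mathbb P\Big(\sup_{B_j^-}|\xi(g_s\mathbf 1_{\mathbb T_j^c})|>\varepsilon_n\Big)\longrightarrow0 .$$

*Proof.* Let $\mathcal H(y)$ be the supremum of $|g_s(y)-g_{s'}(y)|/|s-s'|^{1/2}$ over pairs in a common block of $S^\circ$ with $0<|s-s'|\le1$. Applying (T2) on the probability space $(\mathbb T,\nu/n)$ gives $\int\mathcal H\,d\nu\le n^C$.

Replace each supremum by a maximum over a net of mesh $n^{-A}$, with $A$ a large constant. The error has mean at most $n^{-3}$. So it suffices to bound the tail at each fixed $s$ by a quantity smaller than every power of $1/n$.

For $s\in B_j^-$, (A₂)(a) gives $g_s\le C\beta(s)u^{-6}$ outside $\mathbb T_j$. Hence $\int_{\mathbb T_j^c}g_s^2\,d\nu\le Cu^{-6}$. Bernstein's inequality gives the bound $2e^{-cu^4}$, which suffices for the sum because $u^2\asymp\log n$.

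The difference $\xi(g_s)-\xi_n(g_s)$ equals $(N-n)\mathbb Eg_s(X_1)$ plus or minus a sum $\Sigma$ of $|N-n|$ centered copies of $g_s(X_1)$. The first term is $O_{\mathbb P}(b^{d/2})$ uniformly in $s$, because $\mathbb Eg_s(X_1)\le C(nv(s))^{-1/2}$.

Condition on $N$, with $|N-n|\le n^{2/3}$. This event has probability tending to 1. Then $\Sigma$ has variance at most $n^{-1/3}$, and its terms are bounded by $\lambda=C\max(\bar\beta,u^{-2})$. Bennett's inequality gives
$$\mathbb P(|\Sigma|>\varepsilon_n/3\mid N)\le2\Big(\frac{3e\,n^{-1/3}}{\varepsilon_n\lambda}\Big)^{\varepsilon_n/(3\lambda)}\le2n^{-\varepsilon_n/(12\lambda)}.$$
Since $\varepsilon_n/\lambda\to\infty$, this suffices. ∎

**Proposition 5.4.** *If $\bar\beta=o(1/u)$ and $w_\pm$ are admissible, then*
$$\mathbb P\Big(-u_-(s)-\frac{w_-(s)}u\le\xi(g_s)\le u_+(s)+\frac{w_+(s)}u\ \ \forall s\in S^\circ\Big)=\exp\Big(-\frac12\int_{S^\circ}(e^{-w_+}+e^{-w_-})\,d\varpi\Big)+o(1).$$
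*The same holds for $\xi_n$. It also holds with the lower constraint and the term $e^{-w_-}$ deleted.*

*Proof.* Each margin is a union of $3^d-1$ boxes with sides in $[R,2R^2]$. The margins have total $\varpi$-measure $O(1/R)$, so by Lemma 5.2 they can be ignored.

Let $E_j^\pm$ be the event that $\pm\xi(g_s\mathbf 1_{\mathbb T_j})>u_\pm(s)+w_\pm(s)/u$ for some $s\in B_j^-$. Apply Lemma 5.3 with $\varepsilon_n=\varepsilon/u$, apply Lemma 5.2 with $w_\pm$ shifted up and down by $\varepsilon$, and let $\varepsilon\to0$. This gives
$$\sum_j\mathbb P(E_j^\pm)=\frac12\int_{S^\circ}e^{-w_\pm}d\varpi+o(1),\qquad\max_j\mathbb P(E_j^\pm)\to0 .$$

Since $g_s\ge0$, the event $E_j^+$ is increasing in $\Pi$ and $E_j^-$ is decreasing. The Harris–FKG inequality [12, Theorem 20.4] gives $\mathbb P(E_j^+\cap E_j^-)\le\mathbb P(E_j^+)\mathbb P(E_j^-)$. Events with different $j$ are independent. So the probability that none occurs is the stated exponential, up to $o(1)$.

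That exponential changes by $O(\varepsilon)$ when $w_\pm$ are shifted by $\varepsilon$. Lemma 5.3 therefore removes the truncation and replaces $\xi$ by $\xi_n$. The one-sided case is identical. ∎

### 5.4. Proof of Theorem 3.1

Write $t=t_n$. We may assume $\delta_n\ge u^{-4}$. Divide each block into *cells* $\Delta$, which are boxes with sides in $[1,2]$. On a cell, $\beta$ varies by a factor at most $C_0$.

Put $\beta_\Delta=\sup_\Delta\beta$ and $g_\Delta=\sup_\Delta g_s$, and let $\mathcal N(\delta)$ count the cells with $\beta_\Delta>\delta$. Lemma 5.1 and (3.2) give
$$g_\Delta\le C\beta_\Delta,\qquad\int g_\Delta\,d\nu\le\frac C{\beta_\Delta},\qquad\mathcal N(\delta)\le C\delta^2(t/\delta)^m\quad(C_0\delta_n\le\delta\le t).\tag{5.11}$$
Let $S^\circ$ be the union of the blocks on which $\beta\le C_0\delta_n$, and let $S'$ be the union of the others. By (5.11), $S'$ has at most $t^{C_1}$ cells, for some constant $C_1$. We first show that
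$$\sup_{S'}|\xi_n(g_s)|=\max_{i\le n}U(X_i)+o_{\mathbb P}(t),\tag{5.12}$$
where empty suprema are 0. Fix $\varepsilon\in(0,1)$, and call an observation *large* if it lies in $\mathcal D=\{U>\varepsilon t\}$.

*Large observations.* The set $\{g_\Delta>\varepsilon t\}$ is empty unless $\beta_\Delta>c\varepsilon t$. In that case its $\nu$-measure is at most $C(\varepsilon t)^{-2}$. Therefore
$$\nu(\mathcal D)\le\frac{C\mathcal N(c\varepsilon t)}{(\varepsilon t)^2}\le C\varepsilon^{-m}.\tag{5.13}$$
So there are $O_{\mathbb P}(1)$ large observations, and $\int_{\mathcal D}g_s\,d\nu\le\nu(\mathcal D)^{1/2}=O(1)$.

For any fixed $\varepsilon'\in(0,1)$, the probability that two observations both satisfy $g_\Delta(X_i)>\varepsilon't$ for a common cell is at most $C\mathcal N(c\varepsilon't)(\varepsilon't)^{-4}=O(t^{-2})$. For a large observation, the supremum defining $U$ is attained in $S'$. It follows that
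$$\sup_{S'}|\xi_n(g_s\mathbf 1_{\mathcal D})|=\max_{i\le n}U(X_i)\mathbf 1_{\mathcal D}(X_i)+o_{\mathbb P}(t).$$
The maximum on the right is within $\varepsilon t$ of $\max_iU(X_i)$.

*The other observations.* For every cell, $\mathbb E\sup_\Delta|\xi_n(g_s\mathbf 1_{\mathcal D^c})|\le C$. If $\beta_\Delta\le1$, this follows from (T1), (T2) and Lemma 5.1. If $\beta_\Delta>1$, the expectation is at most $2\int g_\Delta\,d\nu\le C$.

By (5.11), $\int_{\mathcal D^c}g_\Delta^r\,d\nu\le C_r\min(\beta_\Delta,\varepsilon t)^{r-2}$. Fix $r>\max(m,C_1)$, apply (T4) on each cell of $S'$, and sum:
$$\mathbb E\sup_{S'}|\xi_n(g_s\mathbf 1_{\mathcal D^c})|^r\le C_r\Big(t^{C_1}+\int_1^{\varepsilon t}\delta^{r-3}\mathcal N(\delta)\,d\delta\Big)\le C_rt^r\big(o(1)+\varepsilon^{r-m}\big).$$
Letting $\varepsilon\to0$ proves (5.12).

*Conclusion.* By passing to subsequences, assume $u(t-u)\to z\in(-\infty,\infty]$. Then $G_n(t)\to e^{-z}$. On $S^\circ$, (5.2) gives $u_\pm=u+o(1/u)$. If $z<\infty$, then $t\sim u$ and $\varpi(S')\le Cb^dt^{C_1}\to0$. For both finite and infinite $z$, Proposition 5.4 gives
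$$\mathbb P\Big(\sup_{S^\circ}|\xi(g_s)|\le t+o(1/u)\Big)\longrightarrow\exp(-e^{-z}).\tag{5.14}$$

Let $\mathcal D_\pm=\{U>(1\pm\eta/2)t\}$. By (5.12), outside an event of probability $o(1)$, the inequality $\sup_{S'}|\xi_n(g_s)|\le t$ holds if the sample avoids $\mathcal D_-$, and fails if the sample meets $\mathcal D_+$.

By (5.13), $\nu(\mathcal D_-)=O(1)$. So the sample and $\Pi$ have the same points in $\mathcal D_-$ with probability tending to 1. Also $\sup_{S^\circ}|\xi(g_s\mathbf 1_{\mathcal D_-})|=O_{\mathbb P}(\delta_n)$.

Together with Lemma 5.3, this shows that $\sup_{S^\circ}|\xi_n(g_s)|$ is within $o_{\mathbb P}(1/u)$ of $\sup_{S^\circ}|\xi(g_s\mathbf 1_{\mathcal D_-^c})|$. The latter variable satisfies (5.14) and is independent of the restriction of $\Pi$ to $\mathcal D_-$.

Finally, $\Pi$ avoids $\mathcal D_\pm$ with probability $e^{-\nu(\mathcal D_\pm)}$, while $\nu(\mathcal D_-)\le H_n((1-\eta)t)$ and $\nu(\mathcal D_+)\ge H_n((1+\eta)t)$. This proves both bounds. ∎

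### 5.5. Proof of Theorem 3.2

Here $\beta\asymp\bar\beta\asymp(nb^d)^{-1/2}\to0$ on $S^\circ=S$. By passing to subsequences, it suffices to treat four cases.

*Case 1: $\bar\beta u^3\to0$.* Condition (3.2) holds with $\delta_n=\bar\beta$, and $H_n(u/3)=0$. Theorem 3.1 gives (3.1).

*Case 2: $\bar\beta u^3\asymp1$.* The function $\kappa$ is Lipschitz with constant $C\bar\beta$, so $w_\pm=z\mp\kappa u^3/6$ are admissible. By (5.2) and Proposition 5.4, the probability in (3.1) equals
$$\exp\Big(-e^{-z}\int_S\cosh(\kappa u^3/6)\,d\varpi\Big)+o(1).$$
The integral is at least $1+c$, so (3.1) fails for every $z$.

*Case 3: $\bar\beta u^3\to\infty$ and $\bar\beta u\to0$.* For any $A$, (5.2) gives $u+z/u\le u_+(s)-A/u$ on $S$ for large $n$. The one-sided form of Proposition 5.4 bounds the probability by $\exp(-e^A/2)+o(1)$. So it tends to 0.

*Case 4: $\bar\beta u\ge c$.* Let $s$ be the center of $B_j$, and let
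$$E_j=\{\xi(g_s\mathbf 1_{\mathbb T_j})>(1+2\varepsilon)u\}.$$
Let $\mathbb Q$ be the Poisson law with intensity $(1+\lambda g_s)\nu$, where $\lambda=(1+3\varepsilon)u$. Under $\mathbb Q$, the variable in $E_j$ has mean $\lambda(1-o(1))$ and variance at most $1+C\lambda\bar\beta=o(u^2)$. So $\mathbb Q(E_j)\to1$ uniformly in $j$.

The relative entropy of $\mathbb Q$ with respect to $\mathbb P$ is $\int\chi_1(\lambda g_s)\,d\nu$, where $\chi_1(y)=(1+y)\log(1+y)-y$. The ratio $2\chi_1(y)/y^2$ decreases strictly from 1.

The set $\{K_{x,h}\ge v(s)/2\}$ carries at least half of $\int k_s^2\,dy$. By (5.1), it carries at least a third of $\int g_s^2\,d\nu$. On this set $\lambda g_s\ge c$. So the entropy is at most $(1-c)\lambda^2/2$, with $c$ independent of $\varepsilon$.

The quantity $\mathbb Q(E_j)\log(1/\mathbb P(E_j))$ is at most the entropy plus $\log2$. For small fixed $\varepsilon$ we obtain $\mathbb P(E_j)\ge e^{-(1-c')a}$ with $c'>0$. There are $e^{a(1+o(1))}$ blocks and the $E_j$ are independent, so one of them occurs with probability tending to 1. Lemma 5.3 with $\varepsilon_n=1$ then gives $\mathbb P(M_n>(1+\varepsilon)u)\to1$. ∎

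### 5.6. Proof of Theorem 3.3

Write $\mu=\mu_n$.

*The volume condition.* Let $\bar s_j$ be the distance, in the coordinate $\Psi_h$, from the $j$th component of the target to the boundary of the one-dimensional support. By (2.2), $\beta(s)^{-2}\asymp\mu\prod_j(1+\bar s_j)$. Therefore
$$\operatorname{Leb}\{\beta>\delta\}\le C\delta^2\lambda_n(\delta),\qquad\text{where }\lambda_n(\delta)=\frac{\log^{d-1}\big(e+1/(\mu\delta^2)\big)}{\mu\delta^4}.$$
For $\delta\le t$ we have $\lambda_n(\delta)\le C(t/\delta)^5\lambda_n(t)$. So (3.2) holds with $m=5$ whenever $\lambda_n(t_n)=O(1)$. The first inequality in (5.13) also gives $H_n(t/2)\le C\lambda_n(t)$.

*The one-observation term.* Let $A_n=(\mu t^2)^{-2}$. We claim that
$$H_n(t)\sim\frac{\Theta\,(\log A_n)^{d-1}}{\mu t^4}\qquad\text{if }A_n\to\infty\text{ and }hA_n\to0.\tag{5.15}$$
Let $q_j$ be the distance from $y_j$ to the boundary of the one-dimensional support, divided by $h$. By (2.2), (2.3) and the bound on $v_h(x)/v_h(y)$ in Example 2.2,
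$$U_n(y)^2\le C\mu^{-1}\prod_j(1+q_j)^{-1/2}.\tag{5.16}$$
For $y\in I$, the reverse inequality holds with a constant $c$, as the choice $x=y$ shows. By (2.3), a maximizing $x$ then satisfies $|\Psi_h(x)-\Psi_h(y)|\le C$.

Thus $U_n(y)>t$ forces $\prod_j(1+q_j)\le CA_n$. Since $hA_n\to0$, both $y$ and the maximizing $x$ are then within $o(1)$ of a corner $x^*\in\mathcal C$.

Fix a large $A$. In the variables $q_j$, the part of this region where some $q_j\le A$ has volume $O(A_n(\log A_n)^{d-2})$ if $d\ge2$, and $O(1)$ if $d=1$. Where all $q_j>A$, (2.2) and (2.3) show that $U_n(y)^2$ equals
$$\frac1{\mu f(x^*)}\prod_j(\pi q_j)^{-1/2},$$
up to a factor that tends to 1 as $n\to\infty$ and then $A\to\infty$. Up to such a factor, the condition $U_n(y)>t$ reads
$$\prod_jq_j<P:=\pi^{-d}f(x^*)^{-2}A_n .$$
The volume of $\{q:\min_jq_j>A,\ \prod_jq_j<P\}$ is asymptotic to $P(\log P)^{d-1}/(d-1)!$. Near the corner, $\nu(dy)=(1+o(1))\mu f(x^*)\,dq$. Summing over the corners proves (5.15).

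*Part (i).* If $\omega_n\ge c$, then $\lambda_n(u)\le C/\omega_n$, so Theorem 3.1 applies at $t=u+z/u$. If $\omega=\infty$, then $H_n(t/2)\to0$ and (3.1) follows.

If $0<\omega<\infty$, then $u^2\sim d\log(1/h)\sim\log n$ and $\log A_n\sim2\log\log n$. By (5.15),
$$H_n((1\pm\eta)t)\longrightarrow(1\pm\eta)^{-4}\,2^{d-1}\Theta/\omega .$$
Letting $\eta\to0$ gives the stated limit.

Suppose that $\omega=0$. We check that $H_n(2u)\to\infty$.

- If $\mu\ge u^{-5}$, then (5.15) applies with $u^3\le A_n\le u^6$. It gives $H_n(2u)\ge c/\omega_n$.
- If $\mu<u^{-5}$, the reverse of (5.16) gives $U_n>2u$ on $I\cap[0,ch(\mu u^2)^{-2/d}]^d$. This set has $\nu$-measure at least $c\min(n,(\mu u^4)^{-1})$, which tends to infinity.

So, with probability tending to 1, $g_s(X_i)>3u/2$ for some $i$ and $s$. Then $\beta(s)\ge cu$, and $\xi_n(g_s)\ge3u/2-C/u$ by Lemma 5.1. The limit is therefore 0. The equivalence in (i) follows by passing to subsequences.

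*Part (ii).* Let $t^4=z^4\Theta(\log(1/\mu))^{d-1}/\mu$. Since $\omega_n\to0$, we have $t^4\ge c(\log n)^2/\omega_n$. So $t/u\to\infty$ and $G_n(t)\to0$.

Moreover $\lambda_n(t)=O(1)$, $\log A_n\sim\log(1/\mu)\to\infty$, and $hA_n\le C/(nh^{d-1})\to0$. By (5.15), $H_n((1\pm\eta)t)\to((1\pm\eta)z)^{-4}$. Apply Theorem 3.1 and let $\eta\to0$. ∎
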